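# MIXING WITHOUT BIAS: A CHEEGER INEQUALITY FOR FINITE MDPS, NEARLY ATTAINED WITH BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularizing toward a mixing policy buys mixing by giving up reward. We determine how fast a policy can mix when it gives up nothing. Fix a finite Markov decision process (MDP) and the state-action frequencies $d$ of an irreducible stationary policy, and measure mixing by a time-averaged Doeblin condition. We define a *controlled Cheeger constant* $\Phi$ and prove that the best mixing horizon among all history-dependent policies with frequencies $d$ lies between $1/\Phi$ and $O(\log(2/\nu_{\min})/\Phi)$, where $\nu_{\min}$ is the smallest state frequency. Our main result is that bounded memory nearly attains this limit. For every $k\ge1$, a policy with $k+4$ memory states, updated from the last transition, has frequencies exactly $d$ and horizon at most $\Phi^{-1-3/k}$ times a factor polylogarithmic in $1/\nu_{\min}$. A memoryless policy can need order $\Phi^{-2}$. In particular, every finite irreducible lazy Markov chain has a lift with $k+5$ copies of each state that obeys the same bound in terms of its conductance. The constructions require the transition kernel.

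## 1 INTRODUCTION

In average-reward reinforcement learning, mixing does the work of the discount factor: it determines how quickly errors are forgotten and how evenly a trajectory collects data. Roger et al. (2026) proposed treating it as a design variable. Given a reference policy with an $m$-step Doeblin constant $\beta_m$, they regularize toward it and obtain an effective horizon $m/(\beta_m\bar\gamma^{m-1})$, where $\bar\gamma\le1$ depends on the regularizer.

This leaves two gaps. The reference policy is an input, and their characterization of the MDPs that have one says nothing about the best attainable $m/\beta_m$. Moreover, regularization changes how often each action is played, which costs reward. A policy could instead keep its frequencies and change only the order of its actions. We therefore ask:

*How fast can a policy with prescribed state-action frequencies mix, and how much memory does it need to do so?*

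For finite MDPs, frequencies of irreducible stationary policies, and time-averaged mixing, our contributions are:

- **A Cheeger inequality for MDPs.** A single constant $\Phi$ determines the best horizon in every instance, up to one unavoidable logarithm (Theorem 1). There is no quadratic gap between the two bounds. Neither the conductance nor the mixing time of the stationary policy gives the right answer.
- **Near-optimal mixing with bounded memory.** With $k+4$ memory states, the horizon is at most $\Phi^{-1-3/k}$ up to polylogarithmic factors (Theorem 3). One byte of memory thus gives an exponent below $1.012$, whatever the size of the MDP. The gain is unchanged for every reward function.
- **Reference policies and lifts.** The best reference policy for a given coverage is characterized, up to logarithms, by a condition number of the reward-free Bellman operator (Corollary 1). For lazy Markov chains, a lift of constant size per state achieves nearly the full speedup of Chen et al. (1999), whose lifts use polynomially many copies of each state (Corollary 2).

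## 2 BACKGROUND ON FREQUENCIES AND MIXING

### 2.1 Average-Reward MDPs

The MDP has finite state and action sets $\mathcal S,\mathcal A$, with $S:=|\mathcal S|\ge2$, and transition kernel $p$. For $n\in\mathbb R_+^{\mathcal S\times\mathcal A}$ and $h\in\mathbb R^{\mathcal S}$, write
$$n(s):=\sum_a n(s,a),\qquad nP(s'):=\sum_{s,a}n(s,a)p(s'|s,a),\qquad \mathcal Lh(s,a):=\sum_{s'}p(s'|s,a)h(s')-h(s).$$
We call $n$ a *flow from $\sigma$ to $\tau$* if $n(s)+\tau(s)=\sigma(s)+nP(s)$ for every $s$. An *occupancy measure* is a probability vector $d$ on $\mathcal S\times\mathcal A$ with $dP(s)=d(s)$ for every $s$. Equivalently, $\langle d,\mathcal Lh\rangle=0$ for every $h$.

A policy *realizes* $d$ if its expected state-action frequencies converge to $d$ from every initial condition. Its gain for a reward $r$ is then $\langle d,r\rangle$. Throughout, $\nu(s):=d(s)$, $\nu(h):=\sum_s\nu(s)h(s)$ and $\iota:=\log(2/\nu_{\min})$. The symbols $c$, $C$ and $O(\cdot)$ refer to absolute constants.

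### 2.2 Policies with Memory

A policy with memory set $\mathcal Z$ draws $a_t$ given $(s_t,z_t)$, and draws $z_{t+1}\in\mathcal Z$ given $(s_t,z_t,a_t,s_{t+1})$, by time-invariant rules. The pair $(s_t,z_t)$ is a Markov chain. Stationary policies have $|\mathcal Z|=1$.

**Definition 1 (Mixing horizon).** A policy realizing $d$ is *$(m,\beta)$-mixing* if, for every time $t$ and state $s$,
$$\frac1m\sum_{u=0}^{m-1}\mathbb P(s_{t+u}=s\mid\mathcal F_t)\ge\beta\,\nu(s)\quad\text{almost surely},$$
where $\mathcal F_t$ is the history up to $s_t$. Its *horizon* $H$ is the infimum of $m/\beta$ over such pairs.

Averaging over time removes periodicity, which no policy can change in general. Proposition 1 restores the fixed-time condition when the agent can wait.

A stationary policy satisfying an $m$-step Doeblin condition with constant $\beta$, for any minorizing measure, is within total variation $(1-\beta)^{\lfloor t/m\rfloor}$ of $\nu$ at time $t$. It therefore has $H=O(\iota m/\beta)$, so our lower bound also constrains the effective horizon of Roger et al. (2026).

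## 3 THE CONTROLLED CHEEGER CONSTANT

### 3.1 Assumption

**Assumption 1 (Irreducible target).** The measure $d$ is the occupancy measure of a stationary policy whose chain on $\mathcal S$ is irreducible.

Nothing is assumed about other policies. In a communicating MDP, the assumption holds for every full-support policy.

### 3.2 Mixing Properties

**Definition 2 (Controlled Cheeger constant).**
$$\Phi=\Phi(d):=\inf_{h\text{ non-constant}}\ \frac{\langle d,|\mathcal Lh|\rangle}{\nu(|h-\nu(h)|)}.$$

Under Assumption 1, the numerator vanishes only for constant $h$, so $0<\Phi\le2$. We write $L:=1/\Phi$.

The position of the absolute value matters. Transition noise is averaged inside it, because the agent cannot exploit noise. Actions are averaged outside it, because the agent can choose when to play them.

**Definition 3 (Mode).** Let $n$ be a flow from $\sigma$ to $\tau$, two distributions with $\tau>0$. Its *mode* is the following memoryless rule. At $s$, stop with probability $\tau(s)/(\tau(s)+n(s))$, and play $a$ with probability $n(s,a)/(\tau(s)+n(s))$.

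**Lemma 1 (Steering).**

(i) Started from $\sigma$, the mode of $n$ has expected action counts $n$ and stops with law $\tau$.

(ii) Under Assumption 1, if a distribution $\sigma$ satisfies $|\sigma-\nu|\le B\nu$, there is a flow $n\le2BL\,d$ from $\sigma$ to $\nu$. Its mode stops with probability at least $1/(1+2BL)$ at every state.

The lemma lets the agent erase one bit in $O(L)$ steps. Suppose that the state has law $\nu$ and is correlated with a fair bit. Given the bit, its law is at most $2\nu$. Steering both conditional laws back to $\nu$ makes the state independent of the bit.

## 4 POLICIES AND MIXING-TIME ANALYSIS

We give three constructions with decreasing memory. Each alternates between a routine that forgets its starting state and an *idle mode* that makes the total frequencies exactly $d$. Proofs are in Appendix C.

### 4.1 Unrestricted Memory

**Theorem 1 (Cheeger inequality for MDPs).** Let Assumption 1 hold. Every history-dependent policy realizing $d$ has $H\ge1/\Phi$. Some finite-memory policy realizing $d$ has $H\le C\iota/\Phi$.

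The policy stores a binary code for its starting state and erases that code from the state, one bit at a time.

### 4.2 Polylogarithmic Memory

**Theorem 2 (Polylogarithmic memory).** Under Assumption 1, some policy with $O(\log^2S)$ memory states realizes $d$ and has $H\le C\iota\log^2(S)/\Phi$.

Here each erased bit is computed from the current state, so the memory holds only a round number and one bit. The bits are chosen by the random projections of Khandekar et al. (2009).

### 4.3 Bounded Memory

**Theorem 3 (Bounded memory).** Under Assumption 1, for every integer $k\ge1$, some policy with $k+4$ memory states realizes $d$ and has
$$H\le C\,\Phi^{-1-3/k}\,\iota\,\log^{22}S .$$

The idea is to let the state record which mode of Theorem 2 is running. We split each mode into disjoint *lanes*, which are sets of states that its runs rarely leave, and keep a sparse random sample of them. Most states lie in at most $k$ retained lanes, so a number in $\{1,\dots,k\}$ identifies the mode.

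Transition noise can make the lanes too wide to sample. However, a lane that cannot be split already forgets where it was entered, so it can serve as a *hub*. We use some of the widest lanes as hubs and connect them to the whole state space. Every slowly mixing set is then nearly determined by a subset of the hubs. The remaining lanes are narrow enough for one sample to cross all of these sets.

### 4.4 Contraction, Coverage and Bias

**Proposition 1 (Properties of the constructed policies).** Each policy constructed in Theorems 1–3 is $(m,\beta)$-mixing, with $\beta$ an absolute constant and $m$ at most the stated bound on $H$. Moreover:

(i) *Contraction*: if $\mathcal T^\pi$ is its evaluation operator on $\mathbb R^{\mathcal S\times\mathcal Z}$, for any reward, then $\frac1m\sum_{t<m}(\mathcal T^\pi)^t$ contracts the span seminorm by $1-\beta$.

(ii) *Coverage*: at a uniform time among the next $m$ steps, it plays $(s,a)$ with probability at least $\beta d(s,a)$, whatever the past.

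(iii) *Bias*: its gain is exactly $\langle d,r\rangle$ for every reward $r$.

(iv) *Fixed-time mixing*: suppose every state has a waiting action that leaves it unchanged. With one more memory state, the policy can be modified to realize $\frac12(d+\nu\otimes\delta_{\rm wait})$, with $(s_t,z_t)$ satisfying an ordinary $4m$-step Doeblin condition with an absolute constant.

## 5 INSTANCES AND APPLICATIONS

### 5.1 Instances of the Constant

**Deterministic transitions.** Any Markov chain is an MDP in which the action is the next state. If $\varphi$ is its conductance, then $\varphi\le\Phi\le2\varphi$. On a 3-regular expander, $\Phi\ge c$, but reaching every state takes $c\log S$ steps. The logarithm in Theorem 1 is therefore necessary.

**A slippery cycle.** On $\mathbb Z_S$, let two actions move in the chosen direction with probability $(1+\eta)/2$ and in the other direction otherwise. For uniform $d$,
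$$\Phi\asymp\eta/S+1/S^2 .$$
For every $\eta\in[0,1]$, the stationary policy has conductance of order $1/S$ and horizon at least $cS^2$. Its chain does not depend on $\eta$ at all, while the optimal horizon does. At $\eta=1$, the memoryless policy needs order $\Phi^{-2}$.

### 5.2 The Best Reference Policy

Suppose now that only the state coverage $\nu$ is prescribed, up to a factor two. Let $\mathcal T_0h(s):=\max_a\sum_{s'}p(s'|s,a)h(s')$ be the reward-free Bellman operator, and set
$$\psi:=\inf_{h\text{ non-constant}}\ \frac{\nu(|\mathcal T_0h-h|)}{\nu(|h-\nu(h)|)}.$$

**Corollary 1 (Mixing and Bellman conditioning).** Let $\nu$ be the stationary law of an irreducible stationary policy. Consider the policies that realize an occupancy measure with state marginal between $\nu/2$ and $2\nu$. All of them have $H\ge1/(16\psi)$. One with finite memory has $H\le C\iota^2/\psi$. For every $k\ge1$, one with $k+4$ memory states has $H\le C\psi^{-1-3/k}\iota^{C}$.

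### 5.3 Small Lifts

A *lift* of a Markov chain is a chain on $\mathcal S\times\mathcal Z$ whose stationary law and stationary transition frequencies project onto those of the original.

**Corollary 2 (Lifts of bounded size).** Every finite irreducible chain with holding probabilities at least $1/2$ and conductance $\varphi$ has, for every $k\ge1$, a lift with $|\mathcal Z|\le k+5$ and total-variation mixing time at most $C\varphi^{-1-3/k}\iota\log^{22}S$.

Reversibility is not required.

## 6 RELATED WORK

**Mixing in reinforcement learning.** Roger et al. (2026) show that a Doeblin policy exists exactly when the transition graph is primitive. Corollary 1 is a quantitative, time-averaged counterpart. Tarbouriech & Lazaric (2019) and Mutti & Restelli (2020) optimize surrogates for the mixing of stationary exploration policies. Zurek & Chen (2026) bound a different Bellman condition number by the uniform mixing time, whereas Corollary 1 also goes from conditioning to mixing.

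**Fastest mixing chains and lifts.** The fastest reversible chain on a graph (Boyd et al., 2004) is related to vertex expansion, with a quadratic gap (Olesker-Taylor & Zanetti, 2022). Lau et al. (2023) treat directed graphs. Diaconis et al. (2000) showed that one bit of momentum gives a square-root speedup on a path.

The closest work is Chen et al. (1999), who prove that the best lift mixes in time $1/\varphi$ up to a logarithm, using the multicommodity flows of Leighton & Rao (1999). This is essentially the deterministic case of Theorem 1. Jung et al. (2010) reduce the size of the lift. Both constructions follow prescribed paths, which random transitions do not allow. We know of no earlier general construction with a bounded number of copies per state.

*Table 1: Mixing with prescribed frequencies, up to polylogarithmic factors in the horizon.*

| Result | Dynamics | Memory states | Horizon |
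|---|---|---|---|
| Diaconis et al. (2000) | path | $2$ | $\Phi^{-1}$ |
| Chen et al. (1999) | deterministic | polynomial | $\Phi^{-1}$ |
| Jung et al. (2010) | deterministic | $\tilde O(1/\Phi)$ on average | $\Phi^{-1}$ |
| Theorem 2 | any finite MDP | $O(\log^2S)$ | $\Phi^{-1}$ |
| Theorem 3 | any finite MDP | $k+4$ | $\Phi^{-1-3/k}$ |

**Origins of the techniques.** Modes are controlled versions of the local stopping rules of Lovász & Winkler (1998). Theorem 2 adapts the cut-matching game of Khandekar et al. (2009), which Räcke & Schmid (2019) used to obtain small routing tables. Theorem 3 uses expander decomposition (Kannan et al., 2004), sampling in the spirit of Raghavan & Thompson (1987), and a final repair of unbalanced cuts as in Khandekar et al. (2007). The new step is the treatment of noise through lanes and hubs.

## 7 DISCUSSION AND LIMITATIONS

Our results concern a known MDP and give no new sample complexity for Q-learning. Learning the modes from data is a natural next step. Theorem 2 needs only linear programs and random projections, but Theorem 3 is an existence result with a large polylogarithmic factor.

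We do not know whether the term $3/k$ can be removed for some fixed $k$. Congestion two suffices for the related problem of routing in undirected graphs (Chuzhoy & Li, 2016), which suggests that it may be removable for reversible deterministic dynamics.

## A MATHEMATICAL BACKGROUND

Let $X\sim\sigma$ and $Y\sim\tau$ be jointly distributed states. Their *maximal correlation* $\varrho$ is the norm of $g\mapsto\mathbb E[g(Y)\mid X]$ on mean-zero functions, from $L^2(\tau)$ to $L^2(\sigma)$.

**Lemma A.1 (Bipartite Cheeger inequality).** Suppose that all $f,g:\mathcal S\to\{0,1\}$ satisfy
$$\mathbb P(f(X)\ne g(Y))\ge\kappa\min\{\sigma(f)+\tau(g),\ 2-\sigma(f)-\tau(g)\}.$$
Then $\varrho\le1-\kappa^2/2$.

*Proof.* Consider the random walk on two copies of $\mathcal S$, with edge weights given by the law of $(X,Y)$. It is reversible, has conductance at least $\kappa$, and has second eigenvalue $\varrho$. The spectral gap of a reversible chain is at least half its squared conductance (Sinclair & Jerrum, 1989). ∎

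We also use the Chernoff bound: a sum of independent variables in $[0,b]$ with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8b)}$.

## B PROOF FOR SECTION 3

*Proof of Lemma 1.* (i) Put $v(s):=\tau(s)+n(s)$, and let $M$ be the substochastic state kernel of the mode. Its row sums are below one, and the flow equation reads $v=\sigma+vM$. Hence $v=\sum_t\sigma M^t$ is the expected number of arrivals at each state. Multiplying by the action and stopping probabilities gives $n$ and $\tau$.

(ii) The set $\{wP-w(\cdot):|w|\le BL\,d\}$ is convex and compact. Its support function at $h$ is
$$BL\langle d,|\mathcal Lh|\rangle\ \ge\ B\,\nu(|h-\nu(h)|)\ \ge\ \langle\nu-\sigma,h\rangle .$$
By separation, $\nu-\sigma=wP-w(\cdot)$ for some such $w$. Take $n:=w+BL\,d$. The bound on the stopping probability follows from $n(s)\le2BL\,\nu(s)$. ∎

## C PROOFS FOR SECTION 4

### C.1 From Routines to Policies

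A *routine* is a finite-memory policy that may stop, together with a source law $\sigma$. It draws its initial memory given its starting state $X$, and stops at a state $Y$, possibly without acting. For $X\sim\sigma$, let $\tau$ be the law of $Y$ and $n$ the expected action counts. Then $n$ is a flow from $\sigma$ to $\tau$.

The routine has *cost* $T\ge1$ if
$$n\le Td,\qquad \nu/6\le\sigma\le T\nu,\qquad\tau\ge\nu/6,$$
and its expected remaining duration is at most $T$ from every state and memory.

**Lemma C.1 (Assembly).** Suppose that a routine of cost $T$ satisfies one of the following:

(a) $\varrho(X,Y)\le1-\gamma$. In this case let $R:=1+\lceil\gamma^{-1}\log(24/\nu_{\min})\rceil$.

(b) $\mathbb P(Y=y,\ \text{duration}\le T\mid X=x)\ge\tau(y)/4$ for all $x,y$. In this case let $R:=1$.

Then some policy with one additional memory state realizes $d$. For some $m=O(TR)$ and an absolute $\beta>0$, it satisfies, from every initial state and memory,
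$$\frac1m\sum_{t<m}\mathbb P\big((s_t,a_t)=(s,a),\ z_t=\text{idle}\big)\ge\beta\,d(s,a).\tag{C.1}$$

*Proof.* The vector $n_0:=2Td-n$ lies between $Td$ and $2Td$, and is a flow from $\tau$ to $\sigma$. The idle mode is its mode, which stops with probability at least $1/(1+12T)$ everywhere. The policy alternates between the routine and the idle mode. Switches take no time, and the memory records which rule takes the next action.

*Frequencies.* The successive exit states $Y_1,Y_2,\dots$ of the routine form a Markov chain with stationary law $\tau$. In case (b), its kernel is positive. In case (a), its kernel has norm at most $1-\gamma$ on mean-zero functions, because the idle kernel does not increase $L^2$ norms. Thus, for $i\ge R$,
$$\left|\frac{\mathbb P(Y_i=y\mid Y_1)}{\tau(y)}-1\right|\le\frac{(1-\gamma)^{i-1}}{\tau_{\min}}\le\frac14 .$$
In both cases the chain is irreducible. A stationary cycle has expected counts $n+n_0=2Td$, so the policy realizes $d$ by the ergodic theorem.

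*Timing.* From any configuration, the current cycle ends within $O(T)$ steps with probability at least $1/2$. In case (a), the Chernoff bound shows that $2R$ cycles end within $O(TR)$ steps, except with probability $e^{-R}\le\tau_{\min}/4$. Hence, in both cases, after any fresh start of the routine,
$$\mathbb P\big(Y_i=y,\text{ and this exit occurs within }O(TR)\text{ steps}\big)\ge\tau(y)/4,\qquad R\le i<2R.\tag{C.2}$$

*Idle visits.* Let $M$ be the substochastic kernel of the idle mode, and put $v:=\sigma+n_0(\cdot)$. Then $v=\tau+vM$ and $v\le3T\nu\le18T\tau$, so $vM\le(1-\frac1{18T})v$. For $u:=\lceil18T\rceil$, this gives
$$\sum_{t<u}\tau M^t=v-vM^u\ge v/2 .$$
An idle run from $\tau$ therefore has expected counts at least $n_0/2\ge Td/2$ in its first $u$ steps.

A fresh start occurs within $O(T)$ steps with probability at least $1/2$. Summing over the $R$ idle runs that follow the exits in (C.2) gives expected idle counts at least $RTd/16$ within $O(TR)$ steps. ∎

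### C.2 Proof of Theorem 1

*Lower bound.* Let the policy be $(m,\beta)$-mixing, and let $\nu(h)=0$. Write $\pi_t$ for the averaged conditional law in Definition 1. Since $\pi_t-\beta\nu\ge0$,
$$|\pi_t(h)|=|(\pi_t-\beta\nu)(h)|\le\pi_t(|h|)-\beta\nu(|h|).$$
Telescoping the expected increments of $h$ gives
$$|h(s_t)|\le|\pi_t(h)|+\sum_{u<m}\mathbb E\big[|\mathcal Lh|(s_{t+u},a_{t+u})\mid\mathcal F_t\big].$$
Combine these bounds, take expectations, and average over $t$. Because the policy realizes $d$, the terms $|h(s_t)|$ and $\pi_t(|h|)$ cancel in the limit. What remains is $\beta\nu(|h|)\le m\langle d,|\mathcal Lh|\rangle$, so $m/\beta\ge1/\Phi$.

*Upper bound.* Partition $[0,1)$ into intervals $I_s$ of length $\nu(s)$, and set $\ell:=\lceil\log_2(4/\nu_{\min})\rceil$. The routine draws a uniform point of $I_X$ and stores its first $\ell$ binary digits. For $X\sim\nu$, these are independent fair bits.

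We define $\ell$ phases so that, after phase $j$, the state has law $\nu$ given the first $j$ bits. Suppose this holds after phase $j-1$. Conditioning also on bit $j$ gives a law at most $2\nu$. In phase $j$, run the mode of Lemma 1, with $B=1$, from this law to $\nu$. This completes the induction. The routine has $\sigma=\tau=\nu$ and $n\le2\ell L\,d$.

Given $X=x$, the dyadic interval specified by the bits lies inside $I_x$ with probability at least $1-2^{1-\ell}/\nu(x)\ge1/2$. Such bits determine $X$, and $Y$ has law $\nu$ given the bits. Hence
$$\mathbb P(Y=y\mid X=x)\ge\nu(y)/2.\tag{C.3}$$
The duration is dominated by a sum of $\ell$ independent geometric variables of mean $2L$. For $T:=C\ell L$ with $C$ large, it exceeds $T$ with probability at most $2^{-\ell}\le\nu_{\min}/4$. Lemma C.1(b) concludes. ∎

### C.3 Proof of Theorem 2

Given $b:\mathcal S\to[0,1]$ with $\nu(b)=1/2$, a *round* proceeds as follows. From state $x$, draw a bit $\xi$ with mean $b(x)$. If $\xi=1$, run the mode from $2b\nu$ to $\nu$. Otherwise, run the mode from $2(1-b)\nu$ to $\nu$. When the input has law $\nu$, the bit is fair, and the output has law $\nu$ and is independent of it.

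**Lemma C.2 (Erasing by rounds).** There are $J=O(\log^2S)$ rounds whose successive states $X_0\sim\nu,X_1,\dots,X_J$ satisfy $\varrho(X_0,X_J)\le1/2$.

*Proof.* Define vectors $u_j(y)\in L^2(\nu)$ and a potential by
$$u_j(y)(x):=\frac{\mathbb P(X_0=x\mid X_j=y)}{\nu(x)}-1,\qquad\Psi_j:=\mathbb E\|u_j(X_j)\|^2 .$$
Then $\Psi_0=S-1$ and $\mathbb Eu_j(X_j)=0$. Bounding the operator norm by the Hilbert–Schmidt norm gives $\varrho(X_0,X_j)^2\le\Psi_j$.

Let $g(y)$ be the inner product of $u_j(y)$ with a standard Gaussian vector. The variable $\nu(g^2)$ has mean $\Psi_j$ and second moment at most $3\Psi_j^2$. By the Paley–Zygmund inequality, it is at least $\Psi_j/2$ with probability at least $1/12$. By a Gaussian union bound,
$$(g(y)-g(y'))^2\le2\log(24S^2)\,\|u_j(y)-u_j(y')\|^2\quad\text{for all }y,y'$$
with probability greater than $11/12$. Fix a $g$ with both properties.

Let $g_0$ be a $\nu$-median of $g$. Set $b=1$ above $g_0$ and $b=0$ below it, and choose $b$ on ties so that $\nu(b)=1/2$. This defines round $j+1$.

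Let $(\tilde X,\tilde\xi)$ be a conditionally independent copy of $(X_j,\xi)$ given $X_{j+1}$. Since $u_{j+1}(X_{j+1})=\mathbb E[u_j(X_j)\mid X_{j+1}]$,
$$\Psi_j-\Psi_{j+1}=\tfrac12\,\mathbb E\|u_j(X_j)-u_j(\tilde X)\|^2 .$$
The bit $\tilde\xi$ is fair and independent of $(X_j,\xi)$. When $\xi\ne\tilde\xi$, the values $g(X_j)$ and $g(\tilde X)$ lie on opposite sides of $g_0$. Using also $\nu(g)=0$,
$$\mathbb E\big(g(X_j)-g(\tilde X)\big)^2\ge\nu\big((g-g_0)^2\big)\ge\nu(g^2)\ge\Psi_j/2 .$$
Thus $\Psi_{j+1}\le\big(1-\frac1{8\log(24S^2)}\big)\Psi_j$, and $O(\log^2S)$ rounds bring the potential below $1/4$. ∎

Running the rounds in order gives a routine with $2J$ memory states and cost $O(JL)$. Lemma C.1(a), with $\gamma=1/2$, proves Theorem 2. ∎

### C.4 Proof of Theorem 3

Index the $K:=2J$ modes of Lemma C.2 by $i$. Mode $i$ has source $\sigma_i\le2\nu$, exit law $\nu$, and flow at most $2Ld$. The sources average to $\nu$. Let $\mathbb P_i$ be the law of a run from $X\sim\sigma_i$ to $Y$, and let $\bar{\mathbb P}$ also draw $i$ uniformly. Set
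$$\theta:=\frac1{100K},\qquad\delta:=\frac\theta{\log_2S},\qquad q:=\frac1K\Big(\frac\theta{1+2L}\Big)^{1/k},\qquad\lambda:=\frac{\theta q\delta}3 .$$

A run *crosses* a set $U$ if exactly one of $X,Y$ lies in $U$. Call $U$ *balanced* if $\nu(U)\in[\frac1{10},\frac9{10}]$. By Lemma C.2, the pair $(X_0,X_J)$ crosses $U$ with probability at least $\nu(U)\nu(U^c)$. In that event some round crosses $U$. Therefore, for every balanced $U$,
$$\bar{\mathbb P}(\text{the run crosses }U)\ge\nu(U)\nu(U^c)/J\ge18\theta.\tag{C.4}$$

**Step 1: cells and lanes.** For each $i$, choose a partition of $\mathcal S$ into *cells* that minimizes
$$\mathbb P_i(X,Y\text{ lie in different cells})-\delta\cdot(\text{entropy of the partition under }\nu,\text{ in bits}).$$
Comparison with the trivial partition shows that the first term is at most $\delta\log_2S=\theta$. Splitting a cell raises the entropy by at least the mass of the smaller part. Hence, for every cell $B$ and every $f:\mathcal S\to\{0,1\}$,
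$$\mathbb P_i\big(X,Y\in B,\ f(X)\ne f(Y)\big)\ge\delta\min\big\{\nu(B\cap\{f=0\}),\ \nu(B\cap\{f=1\})\big\}.\tag{C.5}$$

The *lane* of $(i,B)$ is the set of states from which mode $i$ ends in $B$ with probability greater than $1/2$. Lanes of the same mode are disjoint.

Along a run, the conditional probability of ending outside the starting cell is a nonnegative martingale with mean at most $\theta$. It is at least $1/2$ at every state outside that cell's lane. The maximal inequality gives
$$\mathbb P_i(\text{the run visits a state outside the lane of its starting cell})\le2\theta.\tag{C.6}$$

**Step 2: hubs.** Let $\omega$ be the largest cell mass such that the cells of mass at least $\omega$ have total $\nu$-mass greater than $\theta$, on average over $i$. Call a cell *light* if its mass is at most $\omega$. The other cells have average total mass at most $\theta$, so
$$\bar{\mathbb P}(\text{the starting cell is not light})\le2\theta.\tag{C.7}$$

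For some mode $i^*$, the cells of mass at least $\omega$ have total mass greater than $\theta$. Choose $N:=\lceil q/(1000\omega)\rceil$ of them, or all of them if there are fewer, and call them *hubs*. Let $A$ be their union and $\nu_A:=\nu(\cdot\mid A)$. Since $q\le100\theta$,
$$\alpha:=\nu(A)\ge\min\{N\omega,\theta\}\ge q/1000 .$$

Use Lemma 1, with $B=1/\alpha$, to fix a *spreading mode* from $\nu_A$ to $\nu$, with law $\mathbb P_{\rm sp}$. For every union $W$ of hubs, define
$$U_W:=\{y:\ \mathbb P_{\rm sp}(X\in W\mid Y=y)>1/2\}.$$
There are at most $2^N$ such sets. If $N=1$, they are $\emptyset$ and $\mathcal S$, and neither is balanced.

**Step 3: sampling lanes.** Select each light cell $(i,B)$, together with its lane, independently with probability $q$. Call a state *crowded* if it lies in more than $k$ selected lanes. Call a run *retained* if its starting cell is selected, it stays in that cell's lane, and it visits no crowded state. We claim that some selection satisfies
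$$\bar{\mathbb P}(\text{the run is retained and crosses }U_W)\ge5\theta q\quad\text{for every balanced }U_W.\tag{C.8}$$

We may assume $N\ge2$, so that $q/\omega\ge500N$. Fix a balanced $U_W$. Give each light cell the weight
$$K^{-1}\,\mathbb P_i(X\in B,\text{ the run stays in its lane and crosses }U_W).$$
Each weight is at most $2\omega/K=200\theta\omega$. By (C.4), (C.6) and (C.7), their sum is at least $14\theta$. The Chernoff bound shows that the selected weight is below $7\theta q$ with probability at most
$$\exp\big(-14q/(1600\omega)\big)\le e^{-4N}.$$
With probability greater than $1/2$, this fails for none of the balanced sets $U_W$.

Next, fix a run of mode $i$. A given state lies in $k$ selected lanes of other modes with probability at most $(Kq)^k$, independently of whether the starting cell is selected. A run visits at most $1+2L$ states on average. The expected mass of selected runs that stay in their lane but visit a crowded state is thus at most
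$$q(1+2L)(Kq)^k=\theta q .$$
With probability at least $1/2$, this mass is at most $2\theta q$. A selection with both properties satisfies (C.8). Fix it.

The *lane routine* starts from $X\sim\nu$ and draws $i$ with probability $\sigma_i(X)/(K\nu(X))$. It stops at once if its starting cell is not selected. Otherwise it follows mode $i$, stopping early at any state that is crowded or outside the lane. Retained runs are executed in full.

This routine needs only $k$ memory states. It stores the rank of its lane among the selected lanes containing the current state. The pair $(s_t,z_t)$ identifies the lane, and $s_{t+1}$ then determines the new rank. Unused ranks mean "stop".

**Step 4: balanced cuts.** Consider five routines:

1. The lane routine.
2. Draw $X\sim\nu_A$. Run mode $i^*$ with probability $\sigma_{i^*}(X)/(2\nu(X))$, and otherwise stop.
3. The spreading mode.
4. Draw $X\sim\nu$ and stop.
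5. Draw $X\sim\nu_A$ and stop.

For $f,g:\mathcal S\to\{0,1\}$, let $e_j$ be the probability that $f(X)\ne g(Y)$ under routine $j$. Put $e(f,g):=e_1+\dots+e_5$. We claim that
$$e(f,g)<\lambda\quad\Longrightarrow\quad\nu(g)\notin[\tfrac15,\tfrac45].\tag{C.9}$$

Write $e:=e(f,g)$, and let $W$ be the union of the hubs on which $f=1$ has the $\nu$-majority. Summing (C.5) over the hubs gives
$$\delta\alpha\,\nu_A(f\ne\mathbb 1_W)\le\mathbb P_{i^*}\big(X\in A,\ f(X)\ne g(Y)\big)+\mathbb P_{i^*}\big(Y\in A,\ f(Y)\ne g(Y)\big)\le2\alpha e_2+\alpha e_5 .$$
Therefore $\mathbb P_{\rm sp}(\mathbb 1_W(X)\ne g(Y))\le2e/\delta+e_3\le3e/\delta$.

The function $\mathbb 1_{U_W}(Y)$ is an optimal predictor of $\mathbb 1_W(X)$, so its error is also at most $3e/\delta$. Since $Y\sim\nu$ under the spreading mode, and $e_4=\nu(f\ne g)$,
$$\nu(g\ne\mathbb 1_{U_W})\le6e/\delta,\qquad\nu(f\ne\mathbb 1_{U_W})\le7e/\delta .$$

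Suppose that $e<\lambda$ and $\nu(g)\in[\frac15,\frac45]$. Then $6e/\delta<2\theta q<\frac1{10}$, so $U_W$ is balanced. Both endpoint marginals of the retained runs are at most $\nu$. Hence (C.8) yields
$$e_1\ge5\theta q-13e/\delta .$$
This forces $e\ge5\theta q\delta/14>\lambda$, a contradiction. The claim follows.

**Step 5: unbalanced cuts.** Choose $(f_0,g_0)$ to minimize $e(f,g)-\lambda\nu(g)$ subject to $\nu(g)\le1/2$. Comparison with $(0,0)$ gives $e(f_0,g_0)\le\lambda/2$. By (C.9), $\nu(g_0)<1/5$.

Let $(f,g)$ satisfy $\nu(g)<1/5$. The pair $(f\vee f_0,\,g\vee g_0)$ is feasible, and its value of $e$ is at most $e(f,g)+e(f_0,g_0)$. Minimality gives
$$\lambda\,\nu\big(g(1-g_0)\big)\le e(f,g).\tag{C.10}$$

Add a sixth routine: the mode from $\nu(\cdot\mid g_0=0)\le2\nu$ to $\nu$. Define $e_6$ as above. For such a pair $(f,g)$, (C.10) gives
$$\nu(g)\le e_6+2\nu\big(f(1-g_0)\big)\le e_6+2e_4+2e(f,g)/\lambda.\tag{C.11}$$

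**Step 6: assembly.** Mix the six routines with equal weights. That is, average their sources and, given $X$, draw the routine from its conditional law. The mixture satisfies $\sigma,\tau\ge\nu/6$ and $\sigma\le\nu+\nu_A$.

Fix any $f,g$, and put $\varepsilon:=\mathbb P(f(X)\ne g(Y))=(e(f,g)+e_6)/6$. If $e(f,g)\ge\lambda$, then $\varepsilon\ge\lambda/6$. Otherwise, by (C.9), we may complement both functions if necessary so that $\nu(g)<1/5$. Then (C.11) gives $\nu(g)=O(\varepsilon/\lambda)$. Moreover,
$$\nu(f)\le\nu(g)+e_4,\qquad\nu_A(f)\le\nu(g)+e_3,\qquad\tau(g)\le\sigma(f)+\varepsilon .$$
Hence $\sigma(f)+\tau(g)=O(\varepsilon/\lambda)$. Together, the two cases verify the hypothesis of Lemma A.1 with $\kappa=c\lambda$, so $\varrho\le1-c\lambda^2$.

The mixture uses $k$ memory states for routine 1 and one each for routines 2, 3 and 6. Routine 2 has flow at most $Ld/\alpha$, and every routine has flow at most $2Ld/\alpha$. Remaining durations are $O(L/\alpha)$ in expectation, and $\sigma\le2\nu/\alpha$. The cost is therefore $O(L/\alpha)=O(L/q)$.

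Lemma C.1(a) gives a policy with $k+4$ memory states and
$$H=O\!\left(\frac{L\,\iota}{q\lambda^2}\right)=O\!\left(\frac{L\,\iota}{q^3\theta^2\delta^2}\right).$$
Finally, $q^{-1}=O(K^2L^{1/k})$, $\theta^{-1}=O(K)$, $\delta^{-1}=O(K\log S)$ and $K=O(\log^2S)$. Thus $H=O(L^{1+3/k}\iota\log^{22}S)$. ∎

### C.5 Proof of Proposition 1

Inequality (C.1) gives the mixing claim and (ii). It also shows that the averaged kernel of $(s_t,z_t)$ dominates $\beta\,\nu\otimes\delta_{\rm idle}$, which gives (i). Item (iii) holds because the policy realizes $d$.

For (iv), take $m\ge2$, and let $d_0(s)\in[\nu(s)/2,\nu(s)]$ be the frequency of idle actions at $s$. Before each idle action at $s$, insert a pause with probability
$$\frac{\nu(s)}{2m\,d_0(s)}\in\Big[\frac1{2m},\frac1m\Big].$$
A pause repeats the waiting action for a geometric time of mean $2m$, and uses one memory state. Per original step, the expected time spent pausing at $s$ is $\nu(s)$. This gives the claimed frequencies.

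With probability at least $1/2$, any initial pause and the action following it are over by time $2m+1$. Condition on the next $m$ steps of the underlying policy, and fix an idle action among them. The probability that the first new pause precedes this action and is still running at time $4m$ is at least
$$(1-\tfrac1m)^m\cdot\tfrac1{2m}\cdot(1-\tfrac1{2m})^{4m}\ge c/m .$$
These events are disjoint. Summing them with (C.1) gives $\mathbb P(s_{4m}=s,\ z_{4m}=\text{pause})\ge c\beta\nu(s)$. ∎

## D PROOFS FOR SECTION 5

*Deterministic transitions.* The conductance $\varphi$ is the minimum of $\mathbb P(s_0\in U,s_1\notin U)/\nu(U)$ over $0<\nu(U)\le1/2$, under stationarity. Indicator functions give $\Phi\le2\varphi$. Integrating over the level sets of $h$ gives
$$\mathbb E|h(s_1)-h(s_0)|\ge2\varphi\,\nu(|h-\operatorname{median}h|)\ge\varphi\,\nu(|h-\nu(h)|).$$

*The slippery cycle.* Write $\nabla h(s):=h(s+1)-h(s)$. The average of $|\mathcal Lh(s,a)|$ over the two actions equals
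$$\tfrac12\max\big\{|\nabla h(s)-\nabla h(s-1)|,\ \eta\,|\nabla h(s)+\nabla h(s-1)|\big\}\ \ge\ \tfrac\eta2|\nabla h(s)| .$$
Apply $\nu(|f-\nu(f)|)\le S\,\nu(|\nabla f|)$ to $f=h$ and to $f=\nabla h$. This gives $\Phi\ge\frac12\max\{\eta/S,1/S^2\}$. The function $h(s)=\cos(2\pi s/S)$ gives the matching upper bound. The stationary chain does not depend on $\eta$, so Theorem 1 at $\eta=0$ bounds its horizon below by $cS^2$.

*Proof of Corollary 1.* Let $d'$ have marginal $\nu'$ between $\nu/2$ and $2\nu$. Then
$$\langle d',|\mathcal Lh|\rangle=2\langle d',(\mathcal Lh)_+\rangle\le4\nu(|\mathcal T_0h-h|),\qquad\nu(|h-\nu(h)|)\le4\nu'(|h-\nu'(h)|).$$
Hence $\Phi(d')\le16\psi$. The lower bound follows from that of Theorem 1, whose proof does not use irreducibility.

For the upper bounds, let $d$ be an irreducible occupancy measure with marginal $\nu$. Since $\nu(\mathcal T_0h-h)\ge\langle d,\mathcal Lh\rangle=0$,
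$$\nu\big((\mathcal T_0h-h)_+\big)\ge\tfrac\psi2\,\nu(|h-\nu(h)|).$$
The set $\{nP-n(\cdot):n\ge0,\ n(\cdot)\le2\nu/\psi\}$ has support function $\frac2\psi\nu((\mathcal T_0h-h)_+)$. By separation, every distribution $\sigma\le2\nu$ has a flow to $\nu$ with $n(\cdot)\le2\nu/\psi$.

Use these flows in the routine of Appendix C.2. Its total flow $n$ goes from $\nu$ to $\nu$ and satisfies $n(\cdot)\le2\ell\nu/\psi$, and (C.3) holds. For $\nu(h)=0$, (C.3) gives $\mathbb E\big|\mathbb E[h(Y)\mid X]\big|\le\nu(|h|)/2$. Therefore
$$\tfrac12\nu(|h|)\le\mathbb E\big|h(X)-\mathbb E[h(Y)\mid X]\big|\le\langle n,|\mathcal Lh|\rangle .$$

Let $w:=\psi n/(4\ell)$ and $d':=w+(1-\|w\|_1)d$. This occupancy measure dominates $d/2$, so it satisfies Assumption 1. Its marginal $\nu'$ lies between $\nu/2$ and $3\nu/2$. Since $\nu'(|h-\nu'(h)|)\le3\nu(|h|)$, we obtain $\Phi(d')\ge\psi/(24\ell)$. Apply Theorems 1 and 3 to $d'$. ∎

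*Proof of Corollary 2.* Write the transition matrix as $(I+P')/2$. Then $P'$ is irreducible, has the same stationary law, and has conductance $2\varphi$. View it as a deterministic MDP with $d(s,s'):=\nu(s)P'(s,s')$, in which choosing $s'=s$ is a waiting action.

Theorem 3 and Proposition 1(iv) give a chain with at most $k+5$ copies of each state. Its stationary transition frequencies project onto $\nu(s)(I+P')(s,s')/2$, so it is a lift. Its $4m$-step Doeblin condition bounds its total-variation mixing time by $O(m)$. ∎
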